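# Latent Space Adversarial Training with Nonlinear Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training in the latent space of a generative model has a closed-form solution when the generator is linear and the data are Gaussian. The nonlinear case was left open. We treat every injective, locally Lipschitz generator that satisfies a growth condition, allow non-Gaussian priors, and let the learner choose any density on the data manifold. The game has a unique saddle point, which in latent coordinates depends on the generator only through its log-Jacobian $f$. We find that: 1. A matrix version of the known closed form bounds the Hessian of the optimal loss from above and from below, sharply and in every dimension. 2. For a standard Gaussian prior, the optimal attack is affine if and only if $f$ is quadratic, and the saddle point is then explicit. 3. Training amplifies every tangent direction when $D^2f\succeq -I$ and shrinks every tangent direction when $D^2f\preceq -I$. Finally, the linear formula remains accurate for deep random leaky-ReLU generators that are wide relative to their latent dimension.

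## 1 INTRODUCTION

Small changes to an input can fool a neural network (Szegedy et al. (2013)). Such changes can also be made to the latent code of a generative model, so that the perturbed input stays on the data manifold. Training against them is called latent space adversarial training (Jalal et al. (2017); Stutz et al. (2019)).

The paper *Disentangling Adversarial Robustness in Directions of the Data Manifold*, cited below as [DAR], computes what this training learns in a linear model. The data are Gaussian with covariance eigenvalues $\lambda_i$. The generator is probabilistic PCA with $q$ factors and noise level $\sigma^2$, and sampling strategy $j$ produces eigenvalues $\lambda_i^{(j)}$. Theorem 5 of [DAR] states that training preserves the mean and replaces the top $q$ eigenvalues by

$$\lambda_i^{ls}=\lambda_i^{(j)}\,g\Big(\frac{\lambda_i-\sigma^2}{L\lambda_i^{(j)}}\Big),\qquad g(s)=\tfrac12+s+\sqrt{\tfrac14+s}, \tag{1}$$

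where $L$ is the multiplier of the attack budget. Thus the directions of large variance are amplified.

The generators used in practice are nonlinear. [DAR] closes by asking how to analyze nonlinear models and whether they have a closed-form solution. We answer both questions for injective generators and an unrestricted learner.

**Contributions:**

- We construct the unique saddle point, without assuming that the Jacobian is continuous (Theorem 1).
- We extend (1) to a sharp comparison theorem for nonlinear generators and non-Gaussian priors. The matrices involved need not commute, and the attack may be confined to a subspace (Theorem 5). Formula (1) is an equality case.
- We obtain an exact closed form whenever the prior is Gaussian and the log-Jacobian is quadratic. We also show that no finite-parameter formula covers all generators (Corollary 6, Proposition 8).
- We identify the curvature threshold between amplification and shrinkage (Corollary 7). For an explicit generator, the conclusion of the linear theory is reversed (Section 5).
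- We bound the excess risk of the linear formula for nonsmooth generators, including deep leaky-ReLU networks (Theorem 2, Corollary 3).

## 2 RELATED WORK

**Robust Gaussian likelihood** Ilyas et al. (2019) solved the mean-square problem for attacks in the input space. Nguyen et al. (2018) obtained the corresponding Wasserstein shrinkage estimator over all precision matrices, and Xie (2026) studies adversarially perturbed precision estimation. Xiao et al. (2022) treat latent and eigenspace attacks with a linear generator. All of these works fit a Gaussian model. For nonlinear latent models, Fawzi et al. (2018) and Javanmard and Mehrabi (2021) study classification error.

**Maximum entropy and proximal steps** Log-loss games are dual to entropy maximization (Grünwald and Dawid (2004)). When every latent direction is attacked, our dual problem is one step of the scheme of Jordan, Kinderlehrer and Otto (1998), with potential $-f$. Its optimality conditions are classical under standard assumptions (Santambrogio (2015)). Gaussian instances of this step and of unbalanced transport have been computed (Halder and Georgiou (2017); Janati et al. (2020)). Theorem 1 and Corollary 6 are the versions of these facts that our game needs. The main new estimate is Theorem 5.

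**Hessian bounds in optimal transport** The closest estimates for the proximal step are due to Lee (2018) and Coudreuse (2025). They are one-sided scalar bounds on the torus, and the latter involves third derivatives of the potential. Ours are matrix bounds on $\mathbb R^m$, hold on either side, and use only second-order information.

Caffarelli's theorem (Caffarelli (2000)) and its noncommuting version (Gozlan and Sylvestre (2025)) assume Hessian bounds for both marginals. In our problem the second marginal is the unknown. We borrow the idea of propagating convexity through an entropic fixed point from Fathi et al. (2019); see also Chewi and Pooladian (2022). Related matrix recursions appear in Chiarini et al. (2024) and Del Moral (2025). The iteration we use is the scaling algorithm of Peyré (2015) and Chizat et al. (2018).

## 3 PROBLEM DESCRIPTION

**Generator** Let $G:\mathbb R^m\to\mathbb R^d$ be injective and locally Lipschitz. The data are $G(z)$, where $z$ has density $e^{-V}$. The *log-Jacobian* is a Borel function $f$ with
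$$f=\tfrac12\log\det(DG^TDG)\quad\text{a.e.}$$
Densities on the data manifold $G(\mathbb R^m)$ are taken with respect to $m$-dimensional Hausdorff measure. By the area formula, a density $p$ on the manifold corresponds to the latent density $p(G(y))e^{f(y)}$.

**Latent space adversarial training** Fix $W\in\mathbb R^{m\times q}$ of full column rank and $L>0$. An attack is a Borel map $\Delta:\mathbb R^m\to\mathbb R^q$ with $\mathbb E|\Delta(z)|^2<\infty$. The learner chooses a density $p$ to minimize $\mathcal R(p)=\sup_\Delta\mathcal L(p,\Delta)$, where

$$\mathcal L(p,\Delta)=\mathbb E\Big[-\log p\big(G(z+W\Delta(z))\big)-\tfrac L2|\Delta(z)|^2\Big]. \tag{2}$$

An undefined expectation is read as $+\infty$. This is the Lagrangian form of the budget $\mathbb E|\Delta|^2=\varepsilon^2$, which is the constraint used in the proof of (1) ([DAR], equation (11)).

**The linear problem** To recover [DAR], let the prior be its Gaussian $\mathcal D_j'$, let $W$ be the PCA loading matrix, and let $G$ be the identity on the affine support of $\mathcal D'_j$. The analysis there further restricts $\Delta$ to linear maps and $p$ to Gaussians with prescribed eigenvectors. We drop both restrictions, since data from a nonlinear generator are in general not Gaussian.

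## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 THEORETICAL MODEL SETUP

Put $K=WW^T/L$ and $Q_X(y)=\frac12y^TXy$. A symmetric matrix $X$ is **admissible** if $W^TXW\prec LI$, or equivalently $K^{1/2}XK^{1/2}\prec I$. We write $D^2u\succeq X$ if $u-Q_X$ is convex and $D^2u\preceq X$ if it is concave.

**Growth assumption** Throughout, there are $c,C>0$ and an admissible $H_0$ such that

$$c|z|-C\le V(z)\le C(1+|z|^2),\qquad -C(1+|z|^2)\le f(z)\le Q_{H_0}(z)+C. \tag{3}$$

For a Lipschitz generator, the last inequality holds with $H_0=0$ for every $L$.

**Standard setting** This is the case $z\sim\mathcal N(0,I)$ and $W=I$. For $h<L$, define
$$t(h)=\frac{L+\sqrt{L^2+4(L-h)}}{2(L-h)}.$$
It is the positive solution of $L-h=L/t+1/t^2$. Hence $t$ is increasing and $t(-1)=1$. Moreover $t(0)^2=g(1/L)$, which is the amplification factor in (1) when $\sigma=0$.

### 4.2 MINIMAX PROBLEM WITH A NONLINEAR GENERATOR

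For $\eta>0$ and $\xi\sim\mathcal N(0,I_q)$, define

$$S^\pm u(z)=\pm\eta\log\mathbb E\,e^{\pm u(z+\sqrt{\eta/L}\,W\xi)/\eta},\qquad \mathcal A_\eta u=\frac{\eta f+S^-(\eta V+S^+u)}{1+\eta}.$$

**Theorem 1** (Solution of the game).

*(a) Game (2) has a saddle point $(p_{ls},\Delta_{ls})$, unique up to null sets. If $T(z)=z+W\Delta_{ls}(z)$, then $p_{ls}$ is the density of $G(T(z))$.*

*(b) The optimal loss $\ell=-\log p_{ls}\circ G$ is the pointwise limit*
$$\ell=\lim_{\eta\to0}\lim_{n\to\infty}\mathcal A_\eta^n\big(Q_{(K+\theta I)^{-1}}+M\big)$$
*for any sufficiently small $\theta>0$ and then any sufficiently large $M$.*

*(c) The pair is also a saddle point of the unpenalized game with budget $\mathbb E|\Delta|^2\le\varepsilon(L)^2:=\mathbb E|\Delta_{ls}|^2$. The function $\varepsilon(L)$ is continuous and nonincreasing, and it tends to $0$ as $L\to\infty$.*

Every budget in $(0,\sup_L\varepsilon(L))$ is therefore covered. We write $\nu_{ls}=e^{f-\ell}$ for the density of $T(z)$.

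### 4.3 EXCESS RISK ANALYSIS

We first measure what is lost by using the linear answer with a nonlinear generator. Work in the standard setting, and put
$$t_0=t(0),\qquad\nu_0=\mathcal N(0,t_0^2I),\qquad \Gamma(G)=\log\int e^f d\nu_0-\int f\,d\nu_0.$$
The linear theory suggests the attack $z\mapsto t_0z$ and the model $\hat p(x)\propto\exp(-|G^{-1}(x)|^2/2t_0^2)$.

**Theorem 2** (Excess risk). *If $\Gamma(G)<\infty$, then*
$$\frac{L}{2t_0}\mathbb E|T(z)-t_0z|^2\le\mathcal R(\hat p)-\mathcal R(p_{ls})\le\Gamma(G)-\mathrm{KL}(\nu_0\|\nu_{ls}).$$

The bound depends only on the fluctuation of the volume element. It can be small even when $G$ is far from linear.

**Corollary 3** (Deep leaky-ReLU generators). *Let $G=\rho\circ A_D\circ\dots\circ\rho\circ A_1$, where $\rho(s)=\max(s,\alpha s)$ acts entrywise and $0<\alpha\le1$. Let the matrices $A_k\in\mathbb R^{n_k\times n_{k-1}}$ be independent with i.i.d. centered Gaussian entries, where $n_0=m$ and $2m\le n_1\le\dots\le n_D$. Then*
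$$\mathbb E_{A}\,\Gamma(G)\le\frac{3m^2}{\alpha^4}\sum_{k=1}^D\frac1{n_k}.$$

The attack $z\mapsto t_0z$ has mean-square size $(t_0-1)^2m$. For fixed $L$ and $\alpha$, its expected relative squared error is therefore $O(m\sum_k1/n_k)$.

### 4.4 SADDLE POINT ANALYSIS

For admissible $H$, put $N=K-KHK=W(LI-W^THW)W^T/L^2\succeq0$. For symmetric $P$, the matrix $NP$ has real eigenvalues. Call $(P,H)$ **regular** if they all exceed $-1/4$. This is automatic when $P\succeq0$. For a regular pair, define

$$X(P,H)=H+(I-HK)\,P\,g(NP)^{-1}(I-KH). \tag{4}$$

Here $g$ is the function in (1), applied through the holomorphic functional calculus.

**Lemma 4** (Riccati equation). *Regular pairs form an open set, on which $X(P,H)$ is continuous. The matrix $X=X(P,H)$ is symmetric and admissible, and*
$$X=R_{P,H}(X):=H+(I-XK)P(I-KX).$$

**Theorem 5** (Main result: Optimal saddle point for nonlinear generators). *For every regular pair $(P,H)$, the optimal loss satisfies*

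$$D^2V\succeq P\ \text{ and }\ D^2f\succeq H\quad\Longrightarrow\quad D^2\ell\succeq X(P,H),$$

$$D^2V\preceq P\ \text{ and }\ D^2f\preceq H\quad\Longrightarrow\quad D^2\ell\preceq X(P,H).$$

*For every $P\succ0$ and admissible $H$, some prior and smooth generator attain both bounds.*

The two implications hold separately. The first allows indefinite $P$, so the prior need not be log-concave. Even for a linear generator, the theorem extends (1) beyond Gaussian data. For example, $P=H=0$ shows that log-concave data yield a log-concave robust model.

**Corollary 6** (Exact closed form). *Let $z\sim\mathcal N(\mu,\Sigma)$ and $f(y)=Q_H(y)+b^Ty+\text{const}$, with $H$ admissible. Then $p_{ls}$ is the density of $G(y)$ for $y\sim\mathcal N(\mu_{ls},\Sigma_{ls})$, where*
$$\mu_{ls}=(I-KH)^{-1}(\mu+Kb),\qquad \Sigma_{ls}=(I-KH)^{-1}g(N\Sigma^{-1})\,\Sigma\,(I-HK)^{-1}.$$
*The optimal attack is affine.*

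For constant $f$, we get $\mu_{ls}=\mu$ and $\Sigma_{ls}=g(K\Sigma^{-1})\Sigma$. In the PCA model, $K$ and $\Sigma$ commute, with eigenvalues $(\lambda_i-\sigma^2)/L$ and $\lambda_i^{(j)}$ for $i\le q$. This gives exactly (1), now as the optimum over all densities and all attacks. The same latent formula holds for every volume-preserving generator, such as an additive coupling flow of any depth (Dinh et al. (2014)).

To compare eigenvalues on a curved manifold, we linearize at a data point $x=G(y)$. Let $\lambda_i(x)$ be the ordered eigenvalues of $DG(y)DG(y)^T$. Let $\lambda_i^{ls}(x)$ be the same quantities, at the same data point, for the generator $G\circ T$ of the robust model. For linear $G$ in the standard setting, these are the covariance eigenvalues before and after training.

**Corollary 7** (Amplification of eigenvalues). *In the standard setting, suppose $H_-\preceq D^2f\preceq H_+\prec LI$. Then $T$ is a bi-Lipschitz gradient map with $t(H_-)\preceq DT\preceq t(H_+)$ a.e. In particular, if $aI\preceq D^2f\preceq bI$ with $b<L$, then*
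$$t(a)^2\lambda_i(x)\le\lambda_i^{ls}(x)\le t(b)^2\lambda_i(x)\quad\text{for all }i\text{ and a.e. }x.$$

Since $t(-1)=1$, all tangent directions are **amplified if $a>-1$** and **shrunk if $b<-1$**. The negative log-density of the clean data at $G(z)$ is $|z|^2/2+f(z)+\text{const}$. The threshold therefore separates log-concavity from log-convexity of the data density as a function of the latent code.

**Proposition 8** (Limits of closed forms). *In the standard setting:*

*(a) $T$ is affine if and only if $f$ agrees a.e. with a polynomial of degree at most two.*

*(b) If $\psi$ is smooth and $cI\preceq D^2\psi\preceq CI$ for some $c,C>0$, then $T=\nabla\psi$ for some smooth generator satisfying (3).*

## 5 EXAMPLES

Both examples are in the standard setting.

**A sigmoid decoder** Let $G(z)=s(Az+b)$, where $A\in\mathbb R^{d\times m}$ is injective and $s$ is the logistic function. The function $\kappa=\log s'$ satisfies $|\kappa'|\le1$ and $-\frac12\le\kappa''\le0$. Let $\Pi$ be the orthogonal projection onto the range of $DG$. Differentiating $f=\frac12\log\det(A^T\mathrm{diag}(e^{2\kappa_i})A)$ twice gives
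$$v^TD^2f\,v=\sum_i\Pi_{ii}\kappa_i''(Av)_i^2+2\big\|(I-\Pi)\,\mathrm{diag}(\kappa_i'(Av)_i)\,\Pi\big\|_F^2 .$$
Hence $-\frac12A^TA\preceq D^2f\preceq2A^TA$. For $L>2\|A\|^2$, each local eigenvalue is multiplied by a factor between $t(-\|A\|^2/2)^2$ and $t(2\|A\|^2)^2$, whatever $d$ and $m$ are. If also $\|A\|^2<2$, every tangent direction is amplified.

**Reversal of the linear prediction** Let $G(z)_i=\Phi(a_iz_i)$, where $a_i>0$ and $\Phi$ is the normal distribution function. Then $f=-\frac12\sum_i a_i^2z_i^2+\text{const}$, so $T(z)_i=t(-a_i^2)z_i$.

The data covariance is diagonal with entries $\lambda(a_i)$, where $\lambda(a)=\mathbb E(\Phi(az_1)-\frac12)^2$ is strictly increasing and $\lambda(1)=1/12$. The covariance of $p_{ls}$ has entries $\lambda(a_it(-a_i^2))$. For every $L$, training therefore **decreases each eigenvalue above $1/12$ and increases each eigenvalue below $1/12$**.

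## 6 CONCLUSION

Latent space adversarial training is governed by the way the generator distorts volume. The linear formula is exact when this distortion is constant and accurate when it fluctuates little. Under curvature bounds, it becomes a sharp pair of matrix inequalities.

**Future works** Our results concern injective generators and, like (1), a mean-square budget. Noninjective generators and per-sample budgets are not covered. Neither is the misspecified problem in which $G$ is nonlinear but the learner must output a Gaussian on $\mathbb R^d$.

## A PROOF OF THE THEOREMS

### A.1 THE REGULARIZED ITERATION

In this subsection and in Steps 1–5 of A.2, we replace $W$ by $W/\sqrt L$ and $\Delta$ by $\sqrt L\Delta$. Thus $L=1$ and $K=WW^T$.

**Lemma 9** (Propagation of Hessian bounds). *Suppose $I\mp W^TXW\succ0$, and put $X^\pm=X(I\mp KX)^{-1}$. Then*
$$S^\pm Q_X=Q_{X^\pm}\mp\tfrac\eta2\log\det(I\mp W^TXW).$$
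*If $S^\pm u$ is finite everywhere and $D^2u\succeq X$, then $D^2S^\pm u\succeq X^\pm$. The same holds with $\preceq$.*

Proof: Write $u=Q_X+r$. Completing the square gives
$$S^\pm u(z)=Q_{X^\pm}(z)\mp\tfrac\eta2\log\det(I\mp W^TXW)\pm\eta\log\mathbb E\,e^{\pm r((I\mp KX)^{-1}z+W\zeta)/\eta},$$
where $\zeta\sim\mathcal N(0,\eta(I\mp W^TXW)^{-1})$. If $\pm r$ is convex, the expectation is log-convex in $z$ by Hölder's inequality. If $\pm r$ is concave, it is log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)). For either sign, the last term is therefore convex when $r$ is convex and concave when $r$ is concave. $\square$

For admissible $X$, we have
$$I+KX^+=(I-KX)^{-1},\qquad I+W^TX^+W=(I-W^TXW)^{-1}\succ0.$$
Hence $(X^+)^-=X$, and $(\eta P+X^+)^-$ is defined for small $\eta$. The derivative of $Y\mapsto Y^-$ at $X^+$ in direction $P$ is $(I-XK)P(I-KX)$. It follows that

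$$F_\eta^{P,H}(X):=\frac{\eta H+(\eta P+X^+)^-}{1+\eta}=X+\eta\big(R_{P,H}(X)-X\big)+O(\eta^2). \tag{5}$$

Call an admissible $X$ an **upper matrix** if there are symmetric $P,H$ and a constant $C$ with
$$V\le Q_P+C,\qquad f\le Q_H+C,\qquad R_{P,H}(X)\prec X.$$
Call it a **lower matrix** if instead $V\ge Q_P-C$, $f\ge Q_H-C$ and $R_{P,H}(X)\succ X$.

**Lemma 10** (Barriers).

*(a) Let $Y$ be admissible. For large $a$, the matrix $-aI$ is a lower matrix below $Y$. For small $\theta>0$, the matrix $(K+\theta I)^{-1}$ is an upper matrix above $Y$.*

*(b) Let $X_1\preceq X_2$ be a lower and an upper matrix. Put $u^-=Q_{X_1}-M$ and $u^+=Q_{X_2}+M$, with $M$ large. For all small $\eta$, the iterates of $\mathcal A_\eta$ started at either $u^-$ or $u^+$ stay between these two functions and converge pointwise to a fixed point.*

Proof: (a) For $-aI$, use (3) with $P=0$ and $H=-2CI$.

The matrix $Z=(K+\theta I)^{-1}$ is admissible, with $I-KZ=\theta Z$ and $\theta Z^2\preceq Z$. Thus $R_{2CI,H_0}(Z)\preceq H_0+2C\theta Z$. For any admissible $Y$, we have $Z^{-1/2}YZ^{-1/2}\to K^{1/2}YK^{1/2}\prec I$ as $\theta\to0$. Hence $Y\prec(1-2C\theta)Z$ for small $\theta$. Apply this to both $Y$ and $H_0$.

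(b) The function $\mathcal A_\eta u$ is nondecreasing in each of $u$, $V$ and $f$. Let $P,H$ be the matrices associated with $X_2$. Lemma 9 gives
$$\mathcal A_\eta u^+\le Q_{F^{P,H}_\eta(X_2)}+\frac{M+\eta C'}{1+\eta},$$
where $C'$ is independent of $M$ and of small $\eta$. By (5), the right side is at most $u^+$ once $M\ge C'$ and $\eta$ is small. In the same way, $\mathcal A_\eta u^-\ge u^-$.

The iterates are therefore monotone and lie between the barriers. In both $S^+$ and $S^-$, the integrands are dominated by the integrable ones from these quadratic comparisons. By dominated convergence, the limit is a fixed point. $\square$

### A.2 MINIMAX PROBLEM

We prove Theorem 1 together with the following statement, which is needed for the main result.

$(\ast)$ *For any barriers in Lemma 10(b), any fixed points $u_\eta$ between them converge pointwise to $\ell$ as $\eta\to0$.*

Since $X_2$ is admissible, every $u$ between the barriers satisfies
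$$u(z+W\delta)-\tfrac12|\delta|^2\le-c|\delta|^2+C(1+|z|^2),\qquad |u(z)|\le C(1+|z|^2). \tag{6}$$
In particular, any maximizer $\delta$ of the first expression obeys $|\delta|\le C'(1+|z|)$.

In Steps 1–4, fix a fibre $\{z_0+Ww:w\in\mathbb R^q\}$ and regard all functions as functions of $w$. By (3), $e^{-V}dw$ has finite mass and finite second moment on this fibre.

**Step 1: a marginal identity.** Let $\gamma_\eta$ be the $\mathcal N(0,\eta I_q)$ density. The kernel
$$k_\eta(w,w')=\gamma_\eta(w'-w)\,e^{(u_\eta(w')-S^+u_\eta(w))/\eta}$$
is a probability density in $w'$. The fixed point equation reads $S^-(\eta V+S^+u_\eta)=(1+\eta)u_\eta-\eta f$. Therefore
$$\int k_\eta(w,w')e^{-V(w)}dw=e^{[u_\eta-S^-(\eta V+S^+u_\eta)](w')/\eta}=e^{f(w')-u_\eta(w')}. \tag{7}$$

**Step 2: compactness.** For any $v$,
$$S^-v(w)-\tfrac12|w|^2=\text{const}-\eta\log\int e^{(w\cdot w'-|w'|^2/2-v(w'))/\eta}dw',$$
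which is concave in $w$. The functions $(1+\eta)u_\eta-\eta f-|w|^2/2$ are thus concave and locally uniformly bounded. Since $f$ is locally bounded, every sequence $\eta\to0$ has a subsequence along which $u_\eta\to u$ locally uniformly. The limit lies between the barriers, and $u-|w|^2/2$ is concave.

**Step 3: passage to the limit.** By continuity and (6), the function $h(w')=u(w')-|w'-w|^2/2$ attains its maximum. Each maximizer is a subgradient at $w$ of the finite convex function
$$w\mapsto\max_{w'}\big[w\cdot w'+u(w')-|w'|^2/2\big].$$
The maximizer, denoted $T_u(w)$, is therefore unique for a.e. $w$.

Fix such a $w$. We have $k_\eta(w,\cdot)\propto e^{h_\eta/\eta}$, where $h_\eta\to h$ locally uniformly. Given a neighbourhood of $T_u(w)$, this convergence and (6) provide $\beta>0$ such that, for small $\eta$:

- $h_\eta(w')\le\max h-\beta(2+|w'|^2)$ outside the neighbourhood;
- $h_\eta\ge\max h-\beta$ on a fixed ball.

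So $k_\eta(w,\cdot)$ converges weakly to the point mass at $T_u(w)$. Testing (7) against compactly supported continuous functions and using dominated convergence gives
$$(T_u)_\#(e^{-V}dw)=e^{f-u}dw. \tag{8}$$

**Step 4: uniqueness of the limit.** Let $u$ and $\tilde u$ be two such limits, possibly from different barriers. Adding the two maximality inequalities gives
$$(u-\tilde u)(T_u(w))\ge(u-\tilde u)(T_{\tilde u}(w)).$$
Both sides are integrable against $e^{-V}$ by (6). By (8),
$$\int(u-\tilde u)(e^{-u}-e^{-\tilde u})e^f\,dw\ge0.$$
The integrand is negative wherever $u\ne\tilde u$, so continuity forces $u=\tilde u$.

Thus $u_\eta$ converges on every fibre, and the limit does not depend on the barriers. This defines a Borel function $\ell$ on $\mathbb R^m$ that is continuous along fibres.

**Step 5: the saddle point.** By the measurable maximum theorem, we can choose a Borel maximizer $\Delta_{ls}(z)$ of $\ell(z+W\delta)-|\delta|^2/2$. It grows at most linearly, so it is an attack. Integrating (8) over the fibres shows that $T(z)$ has density $e^{f-\ell}$. Hence $p_{ls}:=e^{-\ell\circ G^{-1}}$ is the density of $G(T(z))$. For all $p$ and $\Delta$,

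$$\mathcal L(p_{ls},\Delta)\le\mathcal L(p_{ls},\Delta_{ls}),\qquad \mathcal L(p,\Delta_{ls})=\mathcal L(p_{ls},\Delta_{ls})+\mathrm{KL}(p_{ls}\|p). \tag{9}$$

So the pair is a saddle point. If $(p',\Delta')$ is another, then
$$\mathcal L(p',\Delta_{ls})\le\mathcal L(p',\Delta')\le\mathcal L(p_{ls},\Delta')\le\mathcal L(p_{ls},\Delta_{ls}).$$
By (9), $p'=p_{ls}$ a.e. and equality holds throughout. Then $\Delta'$ is a pointwise maximizer a.e., so $\Delta'=\Delta_{ls}$ a.e. by Step 3. This proves (a) and $(\ast)$. Part (b) follows from $(\ast)$ and Lemma 10.

**Step 6: budgets.** We return to general $L$. The first claim of (c) follows by adding $L\varepsilon(L)^2/2$ to (9).

Let $v(L)$ be the value of the game. Playing the attack that is optimal for $L$ in the game with parameter $L'$ gives
$$v(L')\ge v(L)-\tfrac12(L'-L)\varepsilon(L)^2.$$
Hence $v$ is convex.

For $L'$ near $L$, play the density that is optimal for $L$, and let $\Delta'$ be a pointwise best response with penalty $L'$. Then
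$$v(L')\le v(L)-\tfrac12(L'-L)\mathbb E|\Delta'|^2.$$
By (6), $|\Delta'|\le C(1+|z|)$ uniformly for $L'$ near $L$. Uniqueness of the maximizer gives $\Delta'\to\Delta_{ls}$ a.e. as $L'\to L$. Therefore $v$ is differentiable, with $v'(L)=-\varepsilon(L)^2/2$.

A differentiable convex function has a continuous, nondecreasing derivative. Taking $\Delta=0$ and using Gibbs' inequality gives $v\ge\mathbb E[V(z)+f(z)]>-\infty$. Hence $v'(L)\to0$ as $L\to\infty$. $\square$

### A.3 EXCESS RISK ANALYSIS

**Proof of Theorem 2.** Let $e^{-\ell_0}$ be the density of $\nu_0$ and let $Z=\int e^fd\nu_0$. Then $-\log\hat p\circ G=\ell_0+\log Z$.

Since $L-t_0^{-2}=L/t_0$, the function $\delta\mapsto\ell_0(z+\delta)-L|\delta|^2/2$ has Hessian $-(L/t_0)I$ and maximizer $\Delta_0(z)=(t_0-1)z$. By (9),
$$\mathcal R(p_{ls})\le\mathcal L(\hat p,\Delta_{ls})=\mathcal R(\hat p)-\frac L{2t_0}\mathbb E|T(z)-t_0z|^2.$$
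For the other inequality, use $\ell-\ell_0=f+\log(\nu_0/\nu_{ls})$ to get
$$\mathcal R(p_{ls})\ge\mathcal L(p_{ls},\Delta_0)=\mathcal R(\hat p)-\log Z+\int f\,d\nu_0+\mathrm{KL}(\nu_0\|\nu_{ls}).\qquad\square$$

**Proof of Corollary 3.** Almost surely, $G$ is injective and piecewise linear with bounded $f$. Rescaling a layer adds a constant to $f$, so we may take unit variances.

Fix $y\neq0$ and condition on the layers before layer $k$. Let the columns of $O$ be an orthonormal basis for the range of their Jacobian at $y$. Then $B=A_kO$ is a standard Gaussian $n\times m$ matrix with $n=n_k$. Layer $k$ multiplies the volume element by
$$\omega_k=\det\Big(\sum_i d_i^2b_ib_i^T\Big)^{1/2},$$
where $b_i^T$ are the rows of $B$ and $d_i\in\{\alpha,1\}$ are the slopes of the activations.

We use a sign symmetry, as in Hanin and Nica (2020). Negating row $i$ of $A_k$ preserves its law and preserves $b_ib_i^T$, but it switches $d_i$. We may therefore take the $d_i$ to be i.i.d. uniform on $\{\alpha,1\}$ and independent of $B$. In particular, the $\omega_k$ are independent, and their laws do not depend on $y$. Since $f(y)=\sum_k\log\omega_k$, Jensen's inequality gives
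$$\mathbb E\,\Gamma(G)\le\sum_k(\log\mathbb E\omega_k-\mathbb E\log\omega_k)\le\tfrac12\sum_k(\log\mathbb E\omega_k^2-\mathbb E\log\omega_k^2).$$

Let $e_i^T$ be the rows of $B(B^TB)^{-1/2}$. Put $Y=\sum_i d_i^2e_ie_i^T$ and $s=(1+\alpha^2)/2$. Then $\omega_k^2=\det(B^TB)\det Y$, the spectrum of $Y$ lies in $[\alpha^2,1]$, and $\mathbb E[Y\mid B]=sI$. The Cauchy–Binet formula gives $\mathbb E[\det Y\mid B]=s^m$.

Since $|e_i|^2\sim\mathrm{Beta}(\frac m2,\frac{n-m}2)$,
$$\mathbb E\|Y-sI\|_F^2\le\tfrac14\sum_i\mathbb E|e_i|^4=\frac{m(m+2)}{4(n+2)}\le\frac{3m^2}{4n}.$$
On $[\alpha^2,1]$ we have $\log x\ge\log s+(x-s)/s-(x-s)^2/(2\alpha^4)$. Hence
$$\mathbb E\log\det Y\ge m\log s-\frac{3m^2}{8\alpha^4n}.$$

Finally, $\det(B^TB)$ is a product of $m$ independent variables $\chi_r^2$ with $r\ge n/2$. The digamma bound $\log x-\psi_0(x)\le1/x$ gives $\log r-\mathbb E\log\chi_r^2\le2/r$. Layer $k$ therefore contributes at most
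$$\frac{2m}n+\frac{3m^2}{16\alpha^4n}\le\frac{3m^2}{\alpha^4n}.\qquad\square$$

### A.4 SADDLE POINT ANALYSIS

**Proof of Lemma 4.** Openness and continuity follow from continuity of the spectrum and of the functional calculus.

Put $\tau=\frac12I+(\frac14I+NP)^{1/2}$. This matrix is invertible, and $\tau^2=\tau+NP=g(NP)$. Its inverse is a real polynomial in $NP$, so $\tau^{-T}P=P\tau^{-1}$. In particular, $X$ is symmetric. Since $K(I-HK)=N$,

$$I-KX=(I-NP\tau^{-2})(I-KH)=\tau^{-1}(I-KH). \tag{10}$$

It follows that
$$(I-XK)P(I-KX)=(I-HK)P\tau^{-2}(I-KH)=X-H.$$

The pairs $(sP,H)$ are regular for $0\le s\le1$. Along this path, (10) shows that $\det(I-K^{1/2}XK^{1/2})=\det(I-KX)$ never vanishes. At $s=0$ we have $X=H$, which is admissible. By continuity, $X$ is admissible at $s=1$. $\square$

**Proof of Theorem 5.** Suppose $D^2V\preceq P$ and $D^2f\preceq H$. For small $\theta>0$, let $X_\theta=X(P,H+\theta I)$. By Lemma 4, $X_\theta$ is admissible and
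$$R_{P,H}(X_\theta)=X_\theta-\theta I\prec X_\theta. \tag{11}$$

A finite concave function lies below an affine function. So for any $P'\succ P$ and $H'\succ H$, there is a constant $C$ with $V\le Q_{P'}+C$ and $f\le Q_{H'}+C$. The strict inequality (11) persists when $(P',H')$ is close to $(P,H)$. Thus $X_\theta$ is an upper matrix. Lemma 10(a) supplies a lower matrix below it.

Start the iteration at $Q_{X_\theta}+M$. By Lemma 10(b), all the functions that occur are finite. If an iterate satisfies $D^2u\preceq X_\theta$, then Lemma 9 gives
$$D^2(\eta V+S^+u)\preceq\eta P+X_\theta^+.$$
A second application of Lemma 9, followed by (5) and (11), gives
$$D^2\mathcal A_\eta u\preceq F_\eta^{P,H}(X_\theta)\preceq X_\theta.$$
The required smallness of $\eta$ does not depend on the iterate. By induction, every iterate obeys the bound.

Concavity is preserved under pointwise limits. Letting $n\to\infty$, and then $\eta\to0$ using $(\ast)$, we obtain $D^2\ell\preceq X_\theta$. Letting $\theta\to0$ proves the upper bound.

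For the lower bound, take $X_\theta=X(P,H-\theta I)$, so that $R_{P,H}(X_\theta)=X_\theta+\theta I$. Since a finite convex function lies above an affine function, $X_\theta$ is a lower matrix. Lemma 10(a) supplies an upper matrix above it. Start the iteration at $Q_{X_\theta}-M$ and repeat the induction with the inequalities reversed.

If $V$ and $f$ are quadratic with Hessians $P\succ0$ and $H$, both bounds apply, so both are attained. Such a generator exists, because every smooth $f$ is the log-Jacobian of the smooth injective map
$$G(y)=\Big(\int_0^{y_1}e^{f(s,y_2,\dots,y_m)}ds,\ y_2,\dots,y_m\Big). \tag{12}$$
$\square$

**Proof of Corollary 6.** By Theorem 5, $\ell$ is quadratic with Hessian $X=X(\Sigma^{-1},H)$. So $\nu_{ls}=e^{f-\ell}$ is Gaussian with precision $X-H$. Inverting the expression in (4) gives $\Sigma_{ls}$.

The attacker's first-order condition is $z=T(z)-K\nabla\ell(T(z))$, so $T$ is affine. At the mode of $\nu_{ls}$, we have $\nabla\ell(\mu_{ls})=\nabla f(\mu_{ls})=H\mu_{ls}+b$. Taking expectations in the first-order condition gives $\mu=\mu_{ls}-K(H\mu_{ls}+b)$. $\square$

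**Proof of Corollary 7.** In the standard setting, put $\varphi(y)=|y|^2/2-\ell(y)/L$. This function is convex by Step 2 of A.2. The point $T(z)$ maximizes $z\cdot y-\varphi(y)$, so $z\in\partial\varphi(T(z))$.

With $P=I$ and $K=I/L$, identity (10) reads $I-X(I,H)/L=t(H)^{-1}$. Theorem 5 therefore gives
$$t(H_+)^{-1}\preceq D^2\varphi\preceq t(H_-)^{-1}.$$
Hence $T=\nabla\varphi^*$ is bi-Lipschitz, and inverting these inequalities bounds $DT$.

At a.e. data point, the matrix associated with $G\circ T$ is $DG\,(DT)^2DG^T$. It lies between $t(a)^2DG\,DG^T$ and $t(b)^2DG\,DG^T$. The min–max principle gives the eigenvalue bounds. $\square$

**Proof of Proposition 8.** (a) If $f$ is a.e. quadratic, its Hessian is admissible by (3). The game does not depend on the version of $f$, so Corollary 6 applies.

Conversely, suppose $T$ is affine. It is invertible because $T(z)$ has a density, and $\nu_{ls}$ is Gaussian. The convex function $\varphi$ above satisfies $\nabla\varphi=T^{-1}$ a.e., so $\varphi$ and $\ell$ are quadratic. Hence $f=\ell+\log\nu_{ls}$ is a.e. quadratic.

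(b) Let $\varphi=\psi^*$, and let $\gamma$ be the standard Gaussian density. Define
$$\ell=L\big(|y|^2/2-\varphi\big),\qquad \nu=\gamma(\nabla\varphi)\det D^2\varphi,\qquad f=\ell+\log\nu.$$
The function $\varphi$ is smooth and strongly convex with bounded Hessian. So $\log\nu$ is bounded above and bounded below by a quadratic, and $f$ is smooth and satisfies (3).

Take $G$ from (12). The point $\nabla\psi(z)$ maximizes $\ell(y)-L|y-z|^2/2$, and its density is $\nu=e^{f-\ell}$. These two facts give the saddle relations (9). By the uniqueness in Theorem 1, $T=\nabla\psi$. $\square$
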